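# Instrumental variables with a censored outcome and insufficient follow-up: identification thresholds and optimal rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how precisely a linear instrumental variable model can be learned when the study ends at a finite time, the endogenous regressors are unbounded and the first stage is unrestricted. The instrument is independent of the error. The answer depends on a comparison between the left tail of the error and the right tail of the regression index. The length of the study does not affect the rate. With Weibull-type durations and Gaussian regressors, the coefficients are point identified and the optimal rate is $n^{-1/2}\exp(c\sqrt{\log n})$ for an explicit $c$. With exponentially tailed regressors, and in the Gaussian Tobit model, an explicit threshold separates polynomial rates from the failure of point identification. A single confidence set, valid for every sample size and design, attains these rates up to lower-order factors. For Weibull-type durations we also give an asymptotically normal estimator.

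## 1 Introduction

Beyhum (2021) extends two-stage least squares (2SLS) to a right censored outcome by using Kaplan–Meier weights in both stages. The method requires sufficient follow-up: the longest possible duration must be observable. This fails as soon as some unemployment spells or illnesses can outlast the study. Two remedies are known. One can model the first stage. Or one can assume that the regression index is bounded, so that the end of the study never hides a small error. Uncensored 2SLS needs neither restriction.

This paper determines what can be learned without them. We take the instrument to be independent of the error, because mean independence leaves the coefficients completely unidentified (Section 2). The information then comes from the subjects with the smallest residuals. It is contaminated by survivors whose index is so large that their residuals could also be small. We show that the balance between these two groups gives the optimal rate, through upper and lower bounds that hold design by design. The leading cases follow. In the second and fourth rows, identification is local.

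| Error | Index, given the instrument | Optimal rate |
|---|---|---|
| left tail $e^{\lambda u}$ | Gaussian, variance $\sigma^2$ | $n^{-1/2}\exp(\lambda\sigma\sqrt{\log n}/2)$ |
| left tail $e^{\lambda u}$ | right tail $e^{-\kappa s}$, $\kappa>\lambda$ | $n^{-(\kappa-\lambda)/(2\kappa-\lambda)}$ |
| left tail $e^{\lambda u}$ | right tail $e^{-\kappa s}$, $\kappa\le\lambda$ | not point identified |
| Gaussian, variance $\sigma_U^2$ | Gaussian, $\sigma<\sigma_U$ | $n^{-\gamma+o(1)}$, explicit $\gamma<1/2$ |
| Gaussian, variance $\sigma_U^2$ | Gaussian, $\sigma>\sigma_U$ | not point identified |

If all subjects are followed for some known minimal time, the same rates hold under arbitrarily dependent censoring.

Control function methods, which model the first stage, are developed by Smith and Blundell (1986), Blundell and Powell (2007) and Chernozhukov, Fernández-Val and Kowalski (2015). Without a first stage, root-$n$ estimators use a part of the error distribution that censoring does not hide. This is the idea of recensoring (Robins and Tsiatis, 1991). It also underlies the quantile-based methods of Hong and Tamer (2003), Khan and Tamer (2009), Chen and Wang (2020) and Beyhum, Tedesco and Van Keilegom (2024). The existence of such a part is a support restriction. Wang (2026) notes that trimming breaks down for unbounded endogenous regressors, and uses a control function instead.

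The closest work is Chesher, Kim and Rosen (2023). They characterize identified sets in Tobit models with an unrestricted first stage, and observe that these models can be partially or point identifying. Our moment inequalities, and the completion of censored outcomes in our lower bound, are of the type used in that literature. Irregular identification from tails is also an old idea: see Chamberlain (1986), Heckman and Honoré (1989), Honoré (1990), Andrews and Schafgans (1998) and Khan and Tamer (2010). To our knowledge, the thresholds, the optimal rates and the procedures attaining them are new.

## 2 The model

The outcome $T$, typically a log-duration, satisfies
$$T=X^\top\beta_0+U,\qquad \beta_0\in\mathbb R^K.$$
The intercept is absorbed in $U$. Let $C$ be a real-valued censoring variable, $Y=\min(T,C)$ and $\delta=1\{T<C\}$. We observe $n$ independent copies of $(Y,\delta,X,Z)$.

**Assumption 2.1.**

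(i) $Z$ takes values in $[0,1]^L$ and is independent of $U$.

(ii) $C$ is independent of $(T,X,Z)$.

Any instrument can be mapped one-to-one into the cube. Suppose that $C\ge t_0$ almost surely for a known $t_0$. Censoring all observations at $t_0$ then makes (ii) true, whatever the original dependence.

A *design* is a coefficient together with a law of $(T,C,X,Z)$ satisfying Assumption 2.1. The *identified set* consists of the coefficients of all designs that produce the true law of the observables. A confidence set is *honest* if it covers the coefficient with probability at least $1-\alpha$ under every design. We say that the study *ends at* $\tau<\infty$ if $C\le\tau$ almost surely.

In that case mean independence is not enough. Take any $b$. Suppose that $\Pr(T\ge\tau\mid Z)>0$ and that $m(Z)=\mathbb E[\min(T,\tau)-X^\top b\mid Z]$ is bounded above by a constant $\bar m$. On $\{T\ge\tau\}$, replace $T$ by $\tau+\{\bar m-m(Z)\}/\Pr(T\ge\tau\mid Z)$. The observables do not change, and now $\mathbb E[T-X^\top b\mid Z]=\bar m$.

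Throughout, $S(t)=\Pr(C>t)$, $R_b=T-X^\top b$ and $\Delta=b-\beta_0$. Statements for all $z$ are meant outside a null set.

## 3 Estimation procedure

### 3.1 Moment inequalities

By Assumption 2.1(i), the function
$$D(b,u)=\mathbb E[(Z-\mathbb EZ)1\{R_b\le u\}]$$
vanishes at $b=\beta_0$. It is not identified in general. For a horizon $t$ with $S(t-)>0$, define
$$\begin{aligned}
M(b,u,t)&=\mathbb E[(Z-\mathbb EZ)1\{T<t,\ R_b\le u\}],\\
B(b,u,t)&=\Pr(T\ge t,\ X^\top b\ge t-u),\\
\Omega(b,u,t)&=\mathbb E[1\{T<t,\ R_b\le u\}/S(T)].
\end{aligned}$$
A subject with $T\ge t$ can have $R_b\le u$ only if $X^\top b\ge t-u$. Hence
$$\|M(b,u,t)-D(b,u)\|_\infty\le B(b,u,t).\tag{3.1}$$
The bias bound $B$ can be estimated, because the regressors of the survivors are observed.

### 3.2 Confidence set and estimator

Let
$$\widehat S(s)=\prod_{y\le s}\Big(1-\frac{\#\{j:Y_j=y,\ \delta_j=0\}}{\#\{j:Y_j\ge y\}}\Big)$$
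be the Kaplan–Meier estimator of $S$. Let $\widehat w_i=\delta_i/\widehat S(Y_i)$ be the weights of Stute (1993), and put $I_i=1\{Y_i<t,\ Y_i-X_i^\top b\le u\}$. Omitting the arguments $(b,u,t)$, set
$$\widehat M=\frac1n\sum_i\widehat w_iI_i(Z_i-\bar Z),\qquad
\widehat\Omega=\frac1n\sum_i\widehat w_i^2I_i,\qquad
\widehat B=\frac{\#\{i:Y_i\ge t,\ X_i^\top b\ge t-u\}}{n\widehat S(t-)}.$$
For $\alpha\in(0,1)$, let
$$a_n=\log\frac{32(L+1)(2n+1)^{K+3}}{\alpha},\qquad
\widehat\nu=a_n\Big\{\sqrt{\widehat\Omega/n}+\frac1{n\widehat S(t-)}\Big\}.$$
Call $t$ *admissible* if $\#\{i:Y_i\ge t\}\ge36a_n$. The confidence set is
$$\widehat{\mathcal C}=\big\{b:\ \|\widehat M\|_\infty\le4\widehat B+40\widehat\nu\ \text{ for all } u\in\mathbb R\text{ and all admissible }t\big\}.$$
It has no tuning parameter. Its numerical constants are conservative and are chosen to keep the proof short.

For point estimation, fix a compact set $\mathcal B$ with $\beta_0$ in its interior, a horizon $t$ and a cut-off $u_n$. With $\widehat\Sigma_Z$ the sample covariance matrix of $Z$, let
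$$\widehat\beta\in\arg\min_{b\in\mathcal B}\ \widehat M(b,u_n,t)^\top\widehat\Sigma_Z^{-1}\widehat M(b,u_n,t).$$

## 4 Theoretical properties

### 4.1 Coverage and precision

The first result needs neither identification nor regularity conditions.

**Theorem 4.1.** Under Assumption 2.1, for every $n$, the following holds with probability at least $1-\alpha$. The set $\widehat{\mathcal C}$ contains $\beta_0$, and every $b\in\widehat{\mathcal C}$ satisfies
$$\|D(b,u)\|_\infty\le c_*\Big\{B(b,u,t)+a_n\sqrt{\frac{\Omega(b,u,t)}n}+\frac{a_n^{3/2}}{nS(t-)}\Big\}\tag{4.1}$$
for all $u$ and all $t$ with $n\Pr(Y\ge t)\ge64a_n$. Here $c_*$ is a universal constant.

### 4.2 A general lower bound

The next result goes in the other direction. Dependence between $R_b$ and $Z$ above a level $u_0$ cannot be detected if the survivors are numerous enough to absorb it.

**Theorem 4.2.** Let Assumption 2.1 hold, let the study end at $\tau$, and fix $b$. Suppose that $R_b$ has a positive density $f_z$ given $Z=z$. Suppose that $|f_z-f_*|\le\eta$ for all $z$, where $f_*$ is a positive probability density and $\eta$ is integrable. Let $\phi\ge0$ satisfy
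$$\phi(r)\,dr\le\Pr(R_b\in dr,\ T\ge\tau\mid Z=z)\quad\text{for all }z.$$
Let $u_0\in[-\infty,\infty)$ be such that $\int_{-\infty}^{u_0}(f_*+\eta)\le1/4$ and, for all $z$ and all real $u\ge u_0$,
$$8\int_{-\infty}^u\eta\ \le\ \Pr(X^\top b\ge\tau-u,\ R_b>u\mid Z=z)+\int_{u_0}^u\phi.\tag{4.2}$$
Then there is a design with coefficient $b$ under which the law of the observed sample is within total variation distance
$$\Big(2n\int_{-\infty}^{u_0}\eta^2/f_*\Big)^{1/2}$$
of its true law. In particular, $b$ is in the identified set if $u_0=-\infty$.

We call $b$ *$\varepsilon$-indistinguishable* if some design with coefficient $b$ is within distance $\varepsilon$ in this sense. The usual two-point argument then has two consequences.

- Under the true design, every honest confidence set contains both $\beta_0$ and $b$ with probability at least $1-2\alpha-\varepsilon$.
- Under one of the two designs, any given estimator errs by at least $\|b-\beta_0\|/2$ with probability at least $(1-\varepsilon)/2$.

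Optimality of a rate is meant in this sense.

### 4.3 Identification and the optimal rate

Let $F$ and $f$ be the distribution function and density of $U$. Let $d$ be the diameter of $\mathcal B$, and put
$$H(s)=\Pr(X^\top\beta_0>s).$$
For $\lambda>0$, let $k(u)=e^{\lambda u}$ if $u\le0$ and $k(u)=(1+u)^{-2}$ if $u>0$.

**Assumption 4.1.** There are constants $\lambda,c_0,s_0>0$ with the following properties.

(i) Given $(X,Z)$, the error has a density $p(u\mid x,z)$ that is continuously differentiable in $u$ and bounded away from zero on bounded sets. Moreover $p+|\partial_up|\le W(x,z)k(u)$, where $W\ge1$ and $\sup_z\mathbb E[W(X,Z)e^{(\lambda+3)d\|X\|}\mid Z=z]<\infty$.

(ii) $f(u)\ge c_0e^{\lambda u}$ for $u\le0$.

(iii) $\|D(b,u)\|\ge c_0e^{\lambda u}\|b-\beta_0\|$ for $b\in\mathcal B$ and $u\le0$.

(iv) $H>0$ everywhere, and $\Pr(X^\top\beta_0>s,\ U>-s/2\mid Z=z)\ge c_0H(s+s_0)$ for all $z$ and $s\ge s_0$.

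Conditions (i) and (ii) imply that the baseline duration $e^U$ behaves near zero like a Weibull variable with shape $\lambda$. A finite positive hazard at zero corresponds to $\lambda=1$. Condition (iii) is instrument relevance. Condition (iv) says that the index is unbounded, that its tail is comparable across values of the instrument, and that a large index does not force a very negative error. These conditions describe the true design. The confidence set does not use them.

**Assumption 4.2.** For some $\kappa_0>\lambda$, $\ \sup_{b\in\mathcal B}\Pr(X^\top b\ge s)=O(e^{-\kappa_0s})$ as $s\to\infty$.

Our main result concerns the rate
$$r_n=\inf_{s\ge0}\big\{e^{\lambda s}H(s)+n^{-1/2}e^{\lambda s/2}\big\}.\tag{4.3}$$

**Theorem 4.3.** Let Assumptions 2.1 and 4.1 hold, and let the study end at some $\tau<\infty$. Then $\sqrt n\,r_n\to\infty$, and the following statements hold.

(i) For each $\varepsilon>0$ there is $c>0$ such that $(1+cr_n)\beta_0$ is $\varepsilon$-indistinguishable for all large $n$.

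(ii) If $\liminf_{s\to\infty}e^{\lambda s}H(s)>0$, the identified set contains $(1+\theta)\beta_0$ for all small $\theta>0$.

(iii) Under Assumption 4.2, $\beta_0$ is the only point of $\mathcal B$ in the identified set. Moreover, there is $c'<\infty$ such that, for all large $n$, with probability at least $1-\alpha$,
$$\sup_{b\in\widehat{\mathcal C}\cap\mathcal B}\|b-\beta_0\|\le c'r_n\log n.$$

Note that $\beta_0\ne0$, because $H>0$. The rate $r_n$ involves neither $\tau$ nor $S$. An arbitrarily short study achieves it. No finite study improves on it, however small the fraction of censored observations.

### 4.4 Asymptotic normality

With a suitable cut-off, $\widehat\beta$ attains $r_n$ without the logarithm.

**Theorem 4.4.** Let Assumptions 2.1, 4.1 and 4.2 hold. Let $\Sigma_Z=\operatorname{Var}(Z)$ be nonsingular and $\Pr(Y\ge t)>0$. Let $u_n\le0$ be deterministic, and put
$$h_n=e^{-\lambda u_n}H(t-u_n-2),\qquad\rho_n=h_n+(ne^{\lambda u_n})^{-1/2}.$$
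Suppose that $\rho_n=O(n^{-\gamma})$ for some $\gamma>0$.

(i) We have $\widehat\beta-\beta_0=O_P(\rho_n)$. Some such choice of $u_n$ gives $\rho_n=O(r_n)$.

(ii) If $h_n=o((ne^{\lambda u_n})^{-1/2})$, then $\Sigma_n^{-1/2}(\widehat\beta-\beta_0)\xrightarrow{d}\mathcal N(0,I_K)$, where
$$\Sigma_n=\frac{F(u_n)}{nf(u_n)^2}\big(\Gamma_n^\top\Sigma_Z^{-1}\Gamma_n\big)^{-1},\qquad\Gamma_n=\operatorname{Cov}(Z,X\mid U=u_n).$$
In addition, $n\widehat M^\top\widehat\Sigma_Z^{-1}\widehat M/\widehat\Omega$, evaluated at $(\beta_0,u_n,t)$, converges in law to $\chi^2_L$.

The variance has the form of the homoskedastic 2SLS variance for a sample of size $nF(u_n)$. Estimating the weights does not contribute to it. The $\chi^2$ statistic gives tests that need no density estimation.

## 5 Examples

The designs in this section have a linear first stage, but the statistician does not know this. The rates therefore measure the cost of leaving the first stage unspecified.

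### 5.1 Duration models with unobserved heterogeneity

Let
$$X=\Pi Z+V,\qquad U=g(V)+e,$$
where $Z,V,e$ are independent and $\Pi\operatorname{Var}(Z)\Pi^\top$ is nonsingular. Let $\exp(e)$ be Weibull, gamma or log-logistic with shape $\lambda$.

**Corollary 5.1.** Let Assumption 2.1 hold, and let the study end at a finite time.

(i) Let $V$ be Gaussian with $\sigma^2=\operatorname{Var}(V^\top\beta_0)>0$. Let $g$ be bounded, or linear with $\operatorname{Cov}(g(V),V^\top\beta_0)>-\sigma^2/2$. Then Assumptions 4.1 and 4.2 hold for every $\mathcal B$, the coefficient is point identified, and
$$r_n\asymp n^{-1/2}\exp\big(\lambda\sigma\sqrt{\log n}/2\big).$$

(ii) Let $g$ be bounded, let $\|V\|$ have a finite exponential moment, and let $\Pr(V^\top\beta_0>s)\asymp e^{-\kappa s}$ as $s\to\infty$. Then Assumption 4.1 holds for small $\mathcal B$. If $\kappa\le\lambda$, the coefficient is not point identified. If $\kappa>\lambda$, Assumption 4.2 holds for small $\mathcal B$ and
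$$r_n\asymp n^{-(\kappa-\lambda)/(2\kappa-\lambda)}.$$

In case (i), the choice $u_n=-(\log n)^{2/3}$ meets the conditions on $u_n$ in Theorem 4.4(ii) for all $\lambda$ and $\sigma$. It gives asymptotic normality at rate $n^{-1/2+o(1)}$.

### 5.2 The Gaussian Tobit model

Let $K=1$, $\beta_0\neq0$ and $X=\pi^\top Z+V$, with $\operatorname{Var}(\pi^\top Z)>0$. Let $(U,V)$ be nondegenerate bivariate normal and independent of $Z$, with standard deviations $\sigma_U$ and $\sigma_V$. Put $N=U+\beta_0V$ and
$$q=\begin{cases}\beta_0^2\sigma_V^2/\sigma_U^2&\text{if }\operatorname{Cov}(N,\beta_0V)\ge0,\\ 1-\operatorname{Corr}(N,U)^2&\text{otherwise.}\end{cases}$$

**Theorem 5.2.** Let Assumption 2.1 hold, and let the study end at a finite time.

(i) If $|\beta_0|\sigma_V>\sigma_U$, the identified set contains a neighbourhood of $\beta_0$.

(ii) If $|\beta_0|\sigma_V<\sigma_U$, then $\beta_0$ is an isolated point of the identified set. Put $\gamma=(1-q)/(2-q)$. There is a neighbourhood $\mathcal B$ of $\beta_0$ such that, for each $\varepsilon>0$ and all large $n$:

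- with probability at least $1-\alpha$, every $b\in\widehat{\mathcal C}\cap\mathcal B$ satisfies $|b-\beta_0|\le n^{-\gamma+\varepsilon}$;
- the values $\beta_0\pm n^{-\gamma-\varepsilon}$ are $\varepsilon$-indistinguishable.

The threshold does not depend on the censoring point, the strength of the instrument or the correlation between $U$ and $V$.

## 6 Conclusion

An independent instrument can replace sufficient follow-up, without a first-stage model and without bounded regressors. Whether it does, and at what rate, is decided by the left tail of the error and the right tail of the index.

Several questions remain. We do not know whether the logarithm in Theorem 4.3(iii) can be removed. We have not treated the boundary $|\beta_0|\sigma_V=\sigma_U$. Our lower bounds require a finite end of study, although the upper bounds do not. Finally, $\widehat{\mathcal C}$ would need a sharper calibration for use in moderate samples.

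## Appendix

We write $P$ and $P_n$ for the true and empirical laws, and $w_i=\delta_i/S(Y_i)$. The symbol $\lesssim$ hides constants that do not depend on $n,b,u$ or $z$.

### Proof of Theorem 4.1

*Step 1: the Kaplan–Meier estimator.* Let $\Lambda=-\log S$. We may take independent standard exponential variables $E_i$, independent of the $(T_j,X_j,Z_j)$, such that $C_i\le s$ if and only if $E_i\le\Lambda(s)$. Let
$$Q(v)=\#\{i:\min(E_i,\Lambda(T_i))\ge v\}.$$
Let $v_1<v_2<\cdots$ be the values $E_i$ with $\delta_i=0$. They form a counting process with intensity $Q$.

Suppose that $l$ observations are censored at $y$ and that $l'$ have $Y_j\ge y$. At the corresponding $v_j$, the process $Q$ takes the values $l',\dots,l'-l+1$. By telescoping,
$$\widehat S(s)=\prod_{v_j\le\Lambda(s)}\{1-1/Q(v_j)\}.$$

Fix $a\ge2$, an integer $m\ge36a$ and $\theta=\pm\sqrt{ma/2}$. The process $e^{-\theta v}\prod_{v_j\le v}\{1+\theta/Q(v_j)\}$, stopped when $Q$ falls below $m$, is a positive local martingale starting at one. So it stays below $e^a$ with probability at least $1-e^{-a}$.

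We have $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. If $Q(v)\ge m$, we also have $\sum_{v_j\le v}Q(v_j)^{-2}\le2/m$, since the $Q(v_j)$ are distinct integers. Using both signs of $\theta$ gives
$$\Big|\sum_{v_j\le v}Q(v_j)^{-1}-v\Big|\le\sqrt{8a/m}\quad\text{whenever }Q(v)\ge m.$$
Replacing $1/Q$ by $-\log(1-1/Q)$ changes the sum by at most $2/m$.

Let $m(s)=\#\{j:C_j>s,\ T_j\ge s\}$, so that $m(s)\le Q(\Lambda(s))$. We have shown that, with probability at least $1-2e^{-a}$,
$$|\log\{\widehat S(s)/S(s)\}|\le3\sqrt{a/m}\le1/2\quad\text{for all $s$ with }m(s)\ge m.\tag{A.1}$$

Now take $a=a_n$ and a union bound over $m\le n$. The failure probability is at most $\alpha/2$. If $t$ is admissible and $s<t$, then $m(s)\ge36a_n$. So $\widehat S/S$ lies in $[e^{-1/2},e^{1/2}]$ on $(-\infty,t)$, and
$$|\widehat w_i-w_i|\le4\widehat w_i\sqrt{a_n/m(Y_i)}\quad\text{if }\delta_i=1\text{ and }Y_i<t.$$
The $j$th largest uncensored observation has $m(Y_i)\ge j$. Hence $\sum_{i:\delta_i=1}1/m(Y_i)\le1+\log n\le a_n$. The Cauchy–Schwarz inequality gives
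$$\frac1n\sum_i|\widehat w_i-w_i|I_i\le4\widehat\nu.\tag{A.2}$$

*Step 2: uniform deviations.* We use the Vapnik–Chervonenkis relative deviation bounds (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). Let a class $\mathcal A$ of sets have shatter coefficient at most $\mathsf s$ on $2n$ points, and put $\epsilon=2\sqrt{\log(16\mathsf s/\alpha)/n}$. Then each of the inequalities $P-P_n\le\epsilon\sqrt P$ and $P_n-P\le\epsilon\sqrt{P_n}$ holds on all of $\mathcal A$ with probability at least $1-\alpha/4$. Together they give $|\sqrt{P_n}-\sqrt P|\le\epsilon$ on $\mathcal A$.

Write $Z^1,\dots,Z^L$ for the coordinates of $Z$, and put $Z^0=1$. Let $\mathcal A$ consist of all sets of the forms
$$\{Y<t,\ Y-X^\top b\le u,\ wZ^\ell>y\},\qquad\{Y\ge t,\ X^\top b\ge y\},\qquad\{Z^\ell>y\}.$$
By Sauer's lemma we may take $\mathsf s=2(L+1)(2n+1)^{K+3}$, so that $\epsilon=2\sqrt{a_n/n}$.

Let $0\le g\le\bar g$ have its level sets in $\mathcal A$, and let $g_{(1)}\ge\dots\ge g_{(n)}$ be its sample values. Then
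$$\int_0^\infty\sqrt{P_n(g>y)}\,dy=\sum_jg_{(j)}\frac{\sqrt j-\sqrt{j-1}}{\sqrt n}\le\sqrt{a_nP_ng^2}.$$
Integrating $|P_n-P|\le2\epsilon\sqrt{P_n}+\epsilon^2$ and $P_n\le2P+2\epsilon^2$ over level sets yields
$$|P_ng-Pg|\le4a_n\Big\{\sqrt{P_ng^2/n}+\bar g/n\Big\},\qquad P_ng^2\le2Pg^2+8a_n\bar g^2/n.\tag{A.3}$$

*Step 3: conclusion.* Work on the events of Steps 1 and 2, and let $t$ be admissible. For $g=wIZ^\ell$ we have $P_ng^2\le e\widehat\Omega$, and we may take $\bar g=1/S(t-)\le\sqrt e/\widehat S(t-)$. By Assumption 2.1(ii), $Pg=\mathbb E[Z^\ell1\{T<t,R_b\le u\}]$.

By (A.2) and (A.3), $P_n(\widehat wIZ^\ell)$ is within $11\widehat\nu$ of $Pg$ for $\ell=0,\dots,L$. Also $\|\bar Z-\mathbb EZ\|_\infty\le2\epsilon$ and $P_n(\widehat wI)\le\widehat\Omega^{1/2}$. Therefore
$$\|\widehat M-M\|_\infty\le26\widehat\nu.\tag{A.4}$$

Next, $B=P(Y\ge t,X^\top b\ge t-u)/S(t-)$. The bound $P\le2P_n+2\epsilon^2$ gives $B\le4\widehat B+14\widehat\nu$. At $b=\beta_0$, (3.1) gives $\|M\|_\infty\le B$. Hence $\beta_0\in\widehat{\mathcal C}$.

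If $n\Pr(Y\ge t)\ge64a_n$, then $t$ is admissible by Step 2. The bounds in the reverse direction give, with universal constants,
$$\widehat B\lesssim B+\frac{a_n}{nS(t-)},\qquad\widehat\nu\lesssim a_n\sqrt{\Omega/n}+\frac{a_n^{3/2}}{nS(t-)}.\tag{A.5}$$
For $b\in\widehat{\mathcal C}$, (3.1) and (A.4) give $\|D\|_\infty\le B+4\widehat B+66\widehat\nu$. This proves (4.1). $\square$

### Proof of Theorem 4.2

Write $R=R_b$. Let $F_z$ and $F_*$ be the distribution functions of $f_z$ and $f_*$. Put $e_0=\int_{-\infty}^{u_0}\eta$ and $\chi=\int_{-\infty}^{u_0}\eta^2/f_*$.

*Step 1: reweighting below $u_0$.* Let $\omega_z=\{1-F_*(u_0)\}/\{1-F_z(u_0)\}$. Since $F_z(u_0)\le1/4$, we have $|\omega_z-1|\le2e_0\le1/2$.

Define $P'$ by its density with respect to $P$, equal to $f_*(R)/f_Z(R)$ on $\{R\le u_0\}$ and to $\omega_Z$ on $\{R>u_0\}$. This preserves the laws of $Z$ and $C$, and the independence of $C$. By Cauchy–Schwarz, $e_0^2\le\chi/4$. Hence
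$$\int(\sqrt{dP'}-\sqrt{dP})^2\le\chi+\tfrac43e_0^2\le2\chi.$$
The $n$-fold products are therefore within total variation distance $\sqrt{2n\chi}$. It remains to find a design with coefficient $b$ that has the same observed law as $P'$.

*Step 2: a common law for the residual.* Let $\eta'=(\tfrac32\eta+2e_0f_*)1_{(u_0,\infty)}$. Under $P'$, the density of $R$ given $Z=z$ is within $\eta'$ of $f_*$. Also $\int_{-\infty}^u\eta'\le2\int_{-\infty}^u\eta$ for all $u$.

Let $\mu_z(dr)=P'(R\in dr,\ T<\tau\mid Z=z)$. Since $\omega_z\ge1/2$, every $\mu_z$ is dominated by the measure $\mu$ with density
$$f_*+\eta'-\tfrac12\phi1_{(u_0,\infty)}.$$
Next, define
$$\begin{aligned}\Psi_z(u)&=P'(\min(T,\tau)-X^\top b\le u\mid Z=z)\\&=P'(R\le u\mid Z=z)+P'(X^\top b\ge\tau-u,\ R>u\mid Z=z).\end{aligned}$$
For $u<u_0$ we have $\Psi_z(u)\ge F_*(u)=\mu(-\infty,u]$. For $u\ge u_0$, (4.2) gives
$$\Psi_z(u)-\mu(-\infty,u]\ge-2\int_{-\infty}^u\eta'+\tfrac12P(X^\top b\ge\tau-u,\ R>u\mid Z=z)+\tfrac12\int_{u_0}^u\phi\ \ge0.$$

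The function $\Psi=\inf_z\Psi_z$ is nondecreasing and right-continuous. It tends to one at $+\infty$, because $\Psi_z(u)\ge1-\int_u^\infty(f_*+\eta')$. It follows that
$$\zeta(u)=\inf_{v\ge u}\{\Psi(v)-\mu(-\infty,v]\}$$
is nonnegative, nondecreasing and right-continuous, with limits $0$ and $1-\mu(\mathbb R)$. Thus $\bar\mu=\mu+d\zeta$ is a probability measure, and
$$\bar\mu\ge\mu_z,\qquad\bar\mu(-\infty,u]\le\Psi_z(u)\qquad\text{for all }z,u.$$

*Step 3: completing the censored outcomes.* The nonnegative measure $\bar\mu-\mu_z$ has mass $P'(T\ge\tau\mid Z=z)$. Its distribution function at $u$ is at most $P'(T\ge\tau,\ \tau-X^\top b\le u\mid Z=z)$. After normalization, it therefore stochastically dominates the law of $\tau-X^\top b$ given $T\ge\tau$ and $Z=z$.

Apply the conditional quantile coupling, using an independent uniform variable to split atoms. On $\{T\ge\tau\}$, this gives a variable $U'\ge\tau-X^\top b$ with that normalized law. On $\{T<\tau\}$, set $U'=R$.

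Then $U'$ has law $\bar\mu$ given $Z=z$, so it is independent of $Z$. The outcome $T'=X^\top b+U'$ satisfies $\min(T',\tau)=\min(T,\tau)$. Since $C\le\tau$, the observables are unchanged. $\square$

### Proof of Theorem 4.3

*Preliminary bounds.* The function $\log k$ is $(\lambda+2)$-Lipschitz. The density of $R_b$ given $Z=z$ is $f_z(u)=\mathbb E[p(u+\Delta^\top X\mid X,Z)\mid Z=z]$, and it equals $f(u)$ when $\Delta=0$. Let $J(u)=\mathbb E[(Z-\mathbb EZ)X^\top p(u\mid X,Z)]$. Assumption 4.1(i) and the mean value theorem give, for $b\in\mathcal B$,
$$\begin{gathered}f_z\lesssim k,\qquad|f_z-f|\lesssim\|\Delta\|k,\qquad\|D(b,u)-J(u)\Delta\|\lesssim\|\Delta\|^2k(u),\\ \Pr(1\{R_b\le u\}\ne1\{U\le u\})\lesssim\|\Delta\|k(u).\end{gathered}\tag{A.6}$$
In particular, $\Omega(b,u,t)\lesssim e^{\lambda u}$ for $u\le0$ and fixed $t$. Splitting according to whether $|\Delta^\top X|\le1$ gives
$$B(b,u,t)\le H(t-u-2)+O(e^{-d/\|\Delta\|}).\tag{A.7}$$
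For every $s\ge0$ we have $r_n\ge\min\{H(s),n^{-1/2}e^{\lambda s/2}\}$. Since $H>0$, this shows that $\sqrt n\,r_n\to\infty$. Note also that $r_n\le2$.

*Parts (i) and (ii).* Take $b=(1+\theta)\beta_0$ with $\theta>0$ small. By (A.6), we may use $f_*=f$ and $\eta=c_1\theta k$ in Theorem 4.2. Choose $s_1>0$ with $\tau+s_1\ge\max(1,s_0,4\tau)$, and put $s_2=|\tau|+s_0$.

Let $u\le-s_1$ and $s=\tau-u$. On the event
$$\{X^\top\beta_0>s,\ U>-s/2,\ \theta X^\top\beta_0\le s/4\},$$
we have $X^\top b\ge\tau-u$ and $R_b>-3s/4\ge u$. Moreover, $\Pr(\theta X^\top\beta_0>s/4\mid Z=z)\lesssim\exp\{-ds/(4\theta\|\beta_0\|)\}$. Once $\theta$ is small, this probability is at most $\theta e^{\lambda u}$ for all $s\ge1$. Assumption 4.1(iv) now gives
$$\Pr(X^\top b\ge\tau-u,\ R_b>u\mid Z=z)\ge c_0H(s_2-u)-\theta e^{\lambda u}.\tag{A.8}$$

By Assumption 4.1(i) and (iv), there is $x_0$ such that $\Pr(X^\top\beta_0>\tau+s_1+1,\ \|X\|\le x_0\mid Z=z)$ is bounded away from zero, uniformly in $z$. On this event, $R_b\ge-s_1-1$ implies $T\ge\tau$. Since $p$ is bounded below on bounded sets, we may take $\phi=c_21_{[-s_1-1,-s_1]}$, with $c_2>0$ independent of $\theta$.

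Let $u_0\le-s_1-1$. For $u\ge-s_1$, the integral of $\phi$ ensures (4.2) when $\theta$ is small. For $u\le-s_1$, the left side of (4.2) equals $8c_1\theta e^{\lambda u}/\lambda$. By (A.8), there is thus $c_3>0$ such that (4.2) holds whenever $\theta$ is small and
$$\theta\le c_3e^{\lambda s}H(s)\quad\text{for all real }s\in[0,s_2-u_0].\tag{A.9}$$

In case (ii), $\inf_{s\ge0}e^{\lambda s}H(s)>0$. So we may take $u_0=-\infty$, which proves (ii).

For (i), define $\bar s_n$ by $n^{-1/2}e^{\lambda\bar s_n/2}=r_n/2$. Then $\bar s_n\to\infty$. By (4.3), $e^{\lambda s}H(s)\ge r_n/2$ on $[0,\bar s_n]$. Hence (A.9) holds with $u_0=s_2-\bar s_n$ and $\theta=cr_n$, for small $c$. For large $n$ we also have $\int_{-\infty}^{u_0}(f+\eta)\le1/4$. By Assumption 4.1(ii),
$$n\int_{-\infty}^{u_0}\eta^2/f\lesssim n\theta^2e^{-\lambda\bar s_n}=4c^2.$$
Taking $c$ small proves (i).

*Part (iii).* Fix $t$ with $\Pr(Y\ge t)>0$, and work on the event of Theorem 4.1. By Assumption 4.1(iii), every $b\in\widehat{\mathcal C}\cap\mathcal B$ satisfies
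$$\|\Delta\|\lesssim e^{-\lambda u}B(b,u,t)+a_n(ne^{\lambda u})^{-1/2}\quad\text{for all }u\le0.\tag{A.10}$$
The third term of (4.1) contributes at most a constant times the square of the last term here. It can be dropped because $\|\Delta\|\le d$.

Assumption 4.2 gives $B\lesssim e^{\kappa_0u}$. Taking $u=-(\log n)/(2\lambda)$ shows that $\|\Delta\|\lesssim n^{-\gamma}$ for some $\gamma>0$. Similarly, $r_n\lesssim n^{-\gamma}$.

Now let $s$ attain (4.3) within a factor of two, so that $e^{\lambda s}\le16n$. Use (A.7) and (A.10) with $u=-s-|t|-2$. For some $c>0$, this gives
$$\|\Delta\|\lesssim a_nr_n+n\exp(-cn^\gamma)\lesssim r_n\log n.$$

Finally, any $b$ in the identified set belongs to $\widehat{\mathcal C}$ with probability at least $1-\alpha$. Take $\alpha<1/2$ and let $n\to\infty$. If $b\in\mathcal B$, it follows that $b=\beta_0$. $\square$

### Proof of Theorem 4.4

Put $p_n=e^{\lambda u_n}$ and $v_n=\sqrt{p_n/n}$, and omit the arguments $(u_n,t)$. Since $h_n\to0$ and $H>0$, we have $u_n\to-\infty$. Also $np_n\gtrsim n^{2\gamma}$, so $|u_n|=O(\log n)$. We use the proof of Theorem 4.1 with $\alpha=1/n$.

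*Step 1: a preliminary rate.* By (A.4)–(A.6), $\sup_{\mathcal B}\|\widehat M-M\|=O_P(v_n\log n)$. By definition of the estimator, $\|\widehat M(\widehat\beta)\|\le O_P(1)\|\widehat M(\beta_0)\|$. With $\widehat\Delta=\widehat\beta-\beta_0$, (3.1) and Assumption 4.1(iii) give
$$p_n\|\widehat\Delta\|\le O_P(1)\{B(\widehat\beta)+B(\beta_0)+v_n\log n\}.$$
Assumption 4.2 yields $\|\widehat\Delta\|=O_P(e^{(\kappa_0-\lambda)u_n}+n^{-\gamma}\log n)$. So $|u_n|\|\widehat\Delta\|=o_P(1)$, and hence $e^{-d/\|\widehat\Delta\|}=o_P(p_n\|\widehat\Delta\|)$. Inserting (A.7) in the display gives $\|\widehat\Delta\|=O_P(\rho_n\log n)$. Thus $\|\widehat\Delta\|\le n^{-\gamma/2}$ with probability tending to one.

*Step 2: linearization.* Let $\widetilde M(b)=P_n[wI(b)(Z-\mathbb EZ)]$ and $\xi_n=\widetilde M(\beta_0)-M(\beta_0)$. Apply (A.1) with fixed $a$ and $m=\lfloor n\Pr(Y\ge t)/2\rfloor$. This gives $\sup_{s<t}|\widehat S(s)/S(s)-1|=O_P(n^{-1/2})$. By (A.3), $\sup_{\mathcal B}P_n[wI(b)]=O_P(p_n)$. Hence
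$$\sup_{\mathcal B}\|\widehat M-\widetilde M\|=O_P(p_nn^{-1/2})=o_P(v_n).$$

Consider the positive and negative parts of $w\{I(b)-I(\beta_0)\}Z^\ell$. They are bounded, and their level sets have polynomial shatter coefficient. So (A.3) applies to them, with a multiple of $\log n$ in place of $a_n$. By (A.6), their second moments are $O(p_n\|\Delta\|)$. Uniformly over $\|\Delta\|\le n^{-\gamma/2}$, we obtain
$$\widetilde M(b)-M(b)-\xi_n=O_P\big(v_nn^{-\gamma/4}\log n+n^{-1}\log^2n\big)=o_P(v_n).$$
Let $J_n=J(u_n)=f(u_n)\Gamma_n$. By (3.1), (A.6) and (A.7), uniformly over the same set,
$$\widehat M(b)=\xi_n+J_n\Delta+O(p_nh_n+p_n\|\Delta\|^2)+o_P(v_n).\tag{A.11}$$
By Assumption 4.1(i), and by letting $\Delta\to0$ in Assumption 4.1(iii), all $K$ singular values of $J_n$ are of exact order $p_n$.

*Step 3: the limit.* By Assumption 4.1(i) and (ii), $F(u_n)\asymp p_n$, and the laws of $X$ given $U\le u_n$ are tight. Given $U\le u_n$, the outcome $T$ therefore tends to $-\infty$ in probability. So the bounded variable $1\{T<t\}/S(T)$ tends to one in the same sense. Since $U$ and $Z$ are independent,
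$$n\operatorname{Var}(\xi_n)=F(u_n)\{\Sigma_Z+o(1)\}.$$
The summands are bounded and $np_n\to\infty$. Lindeberg's theorem gives $\sqrt{n/F(u_n)}\,\xi_n\xrightarrow{d}\mathcal N(0,\Sigma_Z)$. The same computation, with Chebyshev's inequality, gives $\widehat\Omega(\beta_0)/F(u_n)\to1$ in probability.

Comparing (A.11) at $\widehat\beta$ and at $\beta_0$ yields $\widehat\Delta=O_P(\rho_n)$. The last choice of $u$ in the proof of Theorem 4.3(iii) gives $\rho_n=O(r_n)$. This proves (i).

In case (ii), the remainder in (A.11) is $o_P(v_n)$ for $\Delta=O_P(v_n/p_n)$. Taking $\Delta=0$ gives the $\chi^2$ limit. Next, let
$$\Delta^*=-(J_n^\top\Sigma_Z^{-1}J_n)^{-1}J_n^\top\Sigma_Z^{-1}\xi_n.$$
Compare the criterion at $\widehat\beta$ and at $\beta_0+\Delta^*$. Pythagoras' identity in the $\Sigma_Z^{-1}$ norm gives $\|J_n(\widehat\Delta-\Delta^*)\|=o_P(v_n)$. Finally, $\Sigma_n^{-1/2}\Delta^*$ is the image of $\sqrt{n/F(u_n)}\,\Sigma_Z^{-1/2}\xi_n$ under a deterministic matrix with orthonormal rows. This proves (ii). $\square$

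### Proof of Corollary 5.1

The density $f_e$ of $e$ is positive and satisfies $f_e+|f_e'|\lesssim k$. On each half-line $(-\infty,u_1]$ it also satisfies $f_e(u)\gtrsim e^{\lambda u}$. Since $p(u\mid x,z)=f_e(u-g(x-\Pi z))$, Assumption 4.1(i) holds with $W$ a multiple of $e^{(\lambda+2)|g(x-\Pi z)|}$.

Let $F_\Delta$ be the distribution function of $U-\Delta^\top V$. Restricting $V$ to a bounded set shows that $F_\Delta'(u)\gtrsim e^{\lambda u}$ on such half-lines, uniformly over $\mathcal B$. This gives Assumption 4.1(ii). It also gives (iii), because
$$\Delta^\top\Pi D(b,u)=\operatorname{Cov}\big(\Delta^\top\Pi Z,\ F_\Delta(u+\Delta^\top\Pi Z)\big)\ge\operatorname{Var}(\Delta^\top\Pi Z)\inf_{|y|\le c}F_\Delta'(u+y),\tag{A.12}$$
where $c$ bounds $|\Delta^\top\Pi Z|$.

Let $c_1$ bound $|\beta_0^\top\Pi Z|$. If $g$ is bounded and $s$ is large, the probability in Assumption 4.1(iv) is at least $\frac12\Pr(V^\top\beta_0>s+c_1)\ge\frac12H(s+2c_1)$.

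Now let $V$ be Gaussian and $g$ linear. Then $U$ equals $\vartheta V^\top\beta_0$ plus an independent variable, with $\vartheta>-1/2$. Restrict $V^\top\beta_0$ to $(s+c_1,s+c_1+1]$. For large $s$, this interval carries at least half of the tail, and on it $U>-s/2$ with probability at least $1/2$. So (iv) holds again.

In case (i), Assumption 4.2 is immediate, and $H$ lies between two bounded shifts of a Gaussian tail. Let $s_\pm=\sigma\sqrt{\log n}\pm c_2$ with $c_2$ large. For large $n$,
$$H(s_+)\le n^{-1/2}e^{-\lambda s_+/2},\qquad H(s_-)\ge n^{-1/2}e^{\lambda s_-/2}.$$
Hence $n^{-1/2}e^{\lambda s_-/2}\le r_n\le2n^{-1/2}e^{\lambda s_+/2}$.

In case (ii), $H(s)\asymp e^{-\kappa s}$. If $\kappa\le\lambda$, apply Theorem 4.3(ii). If $\kappa>\lambda$, choose $\epsilon>0$ with $(1-\epsilon)\kappa>\lambda$. The bound
$$\Pr(X^\top b\ge s)\le H((1-\epsilon)s)+\Pr(d\|X\|\ge\epsilon s)$$
gives Assumption 4.2 for small $d$. The two terms of (4.3) balance at $s=(\log n)/(2\kappa-\lambda)$, which gives the rate. $\square$

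### Proof of Theorem 5.2

We have $q>1$ in case (i) and $0<q<1$ in case (ii). Let $\sigma_b^2=\operatorname{Var}(U-\Delta V)$ and $q_b=(b/\beta_0)^2q\sigma_U^2/\sigma_b^2$. Then $q_b$ is continuous in $b$, and $q_{\beta_0}=q$. Choose a compact neighbourhood $\mathcal B$ of $\beta_0$ on which neither $b$ nor $q_b-1$ vanishes or changes sign.

For $u\le-1$, put $A=u^2/(2\sigma_b^2)$. Write $x\preceq y$ if $x\le e^{c|u|}y$, with $c$ uniform in $u\le-1$, $z$ and $b\in\mathcal B$. Fix $t$ with $\Pr(Y\ge t)>0$, and let the study end at $\tau$.

*Gaussian estimates.* Given $Z$, the pair $(T,Xb)$ is a bounded shift of the centred version of $(N,bV)$. Gaussian tail bounds and (A.12) give
$$\Omega(b,u,t)\preceq e^{-A},\qquad|\Delta|e^{-A}\preceq\|D(b,u)\|.$$

Minimize the Gaussian exponent of the centred pair over the quadrant $\{N\ge0,\ bV\ge|u|\}$.

- If $\operatorname{Cov}(N,bV)\ge0$, only the second constraint is needed, and the minimum is $u^2/(2b^2\sigma_V^2)$.
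- Otherwise the minimum is at the corner, and equals $u^2/\{2\operatorname{Var}(bV\mid N)\}$.

Since $\operatorname{Var}(\beta_0V\mid N)=\operatorname{Var}(U\mid N)$, the minimum is $A/q_b$ in both cases. The minimizer always has $bV=|u|$. It follows that
$$B(b,u,t)\preceq e^{-A/q_b}\preceq\Pr(Xb\ge\tau-u,\ R_b>u\mid Z=z).\tag{A.13}$$
For the first bound, a convex set at Mahalanobis distance $\varrho$ from the mean has probability at most $e^{-\varrho^2/2}$, and bounded shifts change $\varrho$ by $O(1)$. For the second, start from the minimizer, increase $bV$ by a large constant, and increase $N$ by a larger one. The unit square at the resulting point lies in the event. The density on that square is at least $e^{-A/q_b-c|u|}$.

*Upper bound in (ii).* On the event of Theorem 4.1, every $b\in\widehat{\mathcal C}\cap\mathcal B$ satisfies
$$|\Delta|\preceq e^{-A(1/q_b-1)}+a_ne^{A/2}n^{-1/2}+a_n^{3/2}e^An^{-1}.$$
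Choose $u$ so that $A=q_b(\log n)/(2-q_b)$. Then $|u|=O(\sqrt{\log n})$, and
$$|\Delta|\le n^{-(1-q_b)/(2-q_b)+o(1)}$$
uniformly. This forces $\Delta\to0$ uniformly, so $q_b\to q$, and the stated bound follows. The point $\beta_0$ is isolated by the last argument in the proof of Theorem 4.3.

*Lower bounds.* Let $f_*$ be the density of $U-\Delta V$, so that $f_z(r)=f_*(r+\Delta\pi^\top z)$. In Theorem 4.2 we may take $\eta(r)=c_1|\Delta|e^{c_1|r|}f_*(r)$. By nondegeneracy, we may take $\phi=c_21_{[-2,-1]}$. Here $c_1,c_2>0$ do not depend on $b$. We have
$$\int_{-\infty}^u\eta\preceq|\Delta|e^{-A},\qquad\int_{-\infty}^u\eta^2/f_*\preceq\Delta^2e^{-A}.$$
By (A.13), there is $c>0$ such that (4.2) holds whenever $u_0\le-2$, $|\Delta|$ is small and
$$|\Delta|\le\exp\{-c|u|-A(1/q_b-1)\}\quad\text{for all real }u\in[u_0,-1].$$

In case (i), the right side is bounded away from zero over $u\le-1$ and $b\in\mathcal B$. So $u_0=-\infty$ is allowed for all small $|\Delta|$, which proves (i).

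In case (ii), let $|\Delta|=n^{-\gamma-\varepsilon}$. Choose $u_0$ so that $A=q(\log n)/(2-q)$ at $u=u_0$. The right side is then at least $n^{-\gamma-o(1)}$ on $[u_0,-1]$, so (4.2) holds for large $n$. Since $u_0\to-\infty$, we also have $\int_{-\infty}^{u_0}(f_*+\eta)\le1/4$ for large $n$. Finally,
$$n\int_{-\infty}^{u_0}\eta^2/f_*\le n^{1-2\gamma-2\varepsilon-q/(2-q)+o(1)}=n^{-2\varepsilon+o(1)}\to0.\qquad\square$$
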